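# Dijkstra Monads Are Not Always Free: Limits on Definable Monad Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahman et al. derive Dijkstra monads from monads written in a metalanguage, DM. Such a definition is essentially a monad transformer, so the reach of their method turns on an old question: does every monad have a transformer?

We prove that `option (list X)`, the monad of ordered choice with abort, has no transformer in DM. This remains so if the type restrictions of DM are removed and the language is given strictly positive inductive and coinductive types and types that depend on pure data. The same holds for the finite monad $1+X+X^2$. We also classify the first-order transformers of this language: they are exactly the update monads with exceptions.

In System $F_\omega$, a folklore construction gives every monad a transformer, provided that functoriality is not required. We prove that the continuation monad has no functorial transformer there that is polymorphic in the answer type.

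Finally, we drop definability. Every consistent monad with a rank on sets has a functorial transformer, with injective lifts, that acts on all monads. It is consistent with ZFC that the unranked monad $(X\to2)\to2$ has none.

**Keywords** Dijkstra monads; monad transformers; parametricity; effectful programming

## 1. Introduction

A Dijkstra monad specifies effectful programs by their weakest preconditions (WPs). Ahman et al. (2017) showed how to compute one from an ordinary monad. The user writes the monad in DM, marking results with an abstract monad $\tau$:

```
st X = S -> τ (X * S)
```

Reading $\tau$ as the identity gives the state monad. Reading it as $(-\to\mathsf{Prop})\to\mathsf{Prop}$ gives the monad of stateful WPs. Monad laws proved for abstract $\tau$ hold under both readings.

Maillard et al. (2019) observed that such a definition is essentially a monad transformer. A *transformer for* $T$ sends each monad $M$ to a monad $FM$, has a monad morphism $\mathsf{lift}:M\to FM$, and satisfies $F\,\mathrm{Id}\cong T$ (Liang et al. 1995). It is *functorial* if it also acts on monad morphisms, with $\mathsf{lift}$ natural (Moggi 1990).

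Ahman et al. proposed to cover more effects by relaxing the type restrictions of DM and adding inductive and dependent types. Could that cover every monad one can program? This is a version of the folklore question whether every monad has a transformer (see Winitzki). Particular candidates are known to fail, but that settles little: the obvious list transformer violates associativity, and a less obvious one works. We know of no earlier proof that excludes every candidate.

**Monads without a transformer.** We define DM⁺, which removes the type restrictions of DM and adds strictly positive recursive types and dependency on pure data. It has no quantification over types. We prove that two elementary monads have no transformer in DM⁺. One is the list version of Dijkstra's own effect, demonic choice with abort. The proof allows $\tau$ to occur with any variance and does not assume functoriality.

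**What does come for free.** Call a definition *first-order* if it takes a pure argument, runs one layer of $\tau$, and returns pure data containing values of type $X$. We show that the lawful first-order definitions correspond to small categories equipped with a presheaf of exceptions.

**Adding polymorphism.** In $F_\omega$ every monad has a transformer, so the question becomes one of functoriality. The usual continuation transformer is not functorial. We prove that no other continuation transformer, polymorphic in the answer type, is functorial either.

**Dropping definability.** Sums and tensors of monads need not exist when one factor, like the WP monad, has no rank. Maillard et al. accordingly record that no proper transformer is known for nondeterminism or input-output. Using choice, we construct one on unordered monads for every consistent monad with a rank.

### 1.1 Summary of Contributions

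1. The monads `option (list X)` and $1+X+X^2$ have no transformer in DM⁺ (Theorem 9).
2. The first-order transformers of DM⁺ are exactly the update monads with exceptions (Theorem 10).
3. In $F_\omega$, the continuation monad has no functorial transformer polymorphic in the answer type (Theorem 13).
4. Every consistent monad with a rank on sets has a functorial transformer on all monads, with injective lifts. ZFC, if consistent, does not prove this without the rank hypothesis (Theorems 14 and 15).

## 2. Illustrative Examples

**Notation:** We write $\mathsf{ret}$ or $\eta$ for the unit of a monad, and $\gg=$ and $\gg$ for sequencing. A monad is *consistent* if its unit is injective. It has a *rank* if there is a cardinal $\lambda$ such that every element of every $TX$ comes from a subset of $X$ of size at most $\lambda$.

Given $c\in T\,\mathsf{Bool}$ and $z\in T\emptyset$, put

$$a\cdot b\;=\;c\gg=\lambda p.\ \mathsf{if}\ p\ \mathsf{then}\ a\ \mathsf{else}\ b,\qquad \mathsf{abort}\;=\;z\gg=(\text{the empty function}).$$

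Associativity gives $\mathsf{abort}\gg=k=\mathsf{abort}$. We call $c$ an *operation with a zero* if $c\ne\mathsf{abort}$ and, for all $a$,

$$\mathsf{abort}\cdot a=\mathsf{abort}=a\cdot\mathsf{abort}.$$

### 2.1 Choice and Abort

Our two main examples are:

```
nd  X = option (list X)
few X = Zero | One of X | Two of X * X
```

The monad `nd` is the free monoid with an absorbing element. Here $\mathsf{abort}$ is `None`, the neutral element $\mathsf{fail}$ is `Some []`, and $a\cdot b$ concatenates two lists of outcomes, aborting if either side does. Its WP semantics is easy to give by hand, following Dijkstra (1975): the program must not abort, and every outcome must satisfy the postcondition.

The monad `few` is the free semigroup with an absorbing element, `Zero`, subject to the law that every product of three elements is `Zero`. In both monads, multiplication is an operation with a zero.

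### 2.2 Two Failed Attempts

The eager definition `τ (option (list X))` violates associativity. Its two bracketings visit the tree of choices in different orders, and the effects of $\tau$ record the order.

For plain lists, laziness repairs this. The analogous type here is $\mu Y.\,\tau(1+1+X\times Y)$. At the identity monad, however, it keeps the outcomes delivered before an abort, so it does not define `nd`.

### 2.3 The Obstruction

Start from $\mathsf{ret}\,x\cdot\mathsf{ret}\,y$. Attach to each branch a guard that runs an effect of $\tau$ and uses the answer to decide whether to abort. By the monad laws, it does not matter which guard we attach first.

Suppose we attach the left guard first. If it aborts, $y$ disappears from the computation. So the left guard must run before $y$ can be passed to the right guard. Attaching the right guard first gives the opposite constraint. Neither guard can run first, although the result depends on both.

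To make this a proof, we must allow for higher-order representations, which might pass $y$ early to a callback whose effect is invisible at the identity monad. We exclude this by counting, together with a suitable choice of $\tau$.

## 3. The Language DM⁺

### 3.1 Syntax and Semantics

The types are

$$A::=X\mid Y\mid \tau A\mid A\to A\mid \textstyle\sum_{i\in I}A_i\mid\prod_{i\in I}A_i\mid\mu Y.A\mid\nu Y.A.$$

Here $X$ ranges over type parameters and $Y$ over recursion variables. The domain of an arrow contains no free $Y$. The index sets $I$ are arbitrary fixed sets, so we have all pure data types, all functions on them, and dependent sums and products over them.

Terms are built from the usual introduction and elimination forms, iteration and coiteration, and the return and bind of $\tau$. There is no general recursion.

Given a monad $M$ on sets with a rank, and sets for the type parameters, a type $A$ denotes a set $A^M$. Recursive types denote initial algebras and final coalgebras. We write $A^\circ$ for $A^{\mathrm{Id}}$.

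**Definition 1.** A *transformer in* DM⁺ is a type $FX$ with closed terms

$$\mathsf{ret}:X\to FX,\qquad \mathsf{bind}:FX\to(X\to FX')\to FX',\qquad\mathsf{lift}:\tau X\to FX$$

such that, for every $M$ with a rank, $F^M$ is a monad and $\mathsf{lift}(\eta\,x)=\mathsf{ret}\,x$. It is a transformer *for* $T$ if $F^\circ\cong T$ as monads.

We omit the law that $\mathsf{lift}$ preserves bind, which only strengthens our negative results. Every DM monad whose laws hold for abstract $\tau$ meets this definition. Indeed, its type is a product of function types ending in $\tau$, so $\mathsf{lift}$ is definable pointwise.

### 3.2 Logical Relations

A *monad relation* $\rho$ between $M$ and $M'$ sends each relation $S\subseteq U\times U'$ to a relation $\rho S\subseteq MU\times M'U'$, in such a way that return and bind take related arguments to related results. Given $\rho$ and relations for the type parameters, we obtain a relation at every type in the usual way, using least fixed points for $\mu$ and greatest for $\nu$. We use the standard abstraction theorem (Reynolds 1983), proved by induction on typing.

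**Lemma 2 (Abstraction).** *The two interpretations of a closed term are related, for every monad relation and all relations on its type parameters.*

Most of our monad relations come from *selectors*. A selector is a family of partial maps $\sigma:MU\rightharpoonup U$ such that $\sigma(\eta u)=u$, and $\sigma(t\gg=k)=\sigma(k(\sigma t))$ whenever the right side is defined. It gives a monad relation between $M$ and $\mathrm{Id}$: relate $t$ to $v$ when $\sigma t$ is defined and $S$-related to $v$.

We write $a\sim^S_\sigma u$ for the resulting relation between $A^M$ and $A^\circ$, where $S$ is the relation on $X$. We write $\Delta$ for equality and $\nabla$ for the total relation.

### 3.3 Paths

An element $u\in A^\circ$ is a labelled tree. Its immediate components are its values at an arrow, its fields at a product, its content at a sum, its unfolding at a recursive type, and $u$ itself at $\tau B$. A *path* is a finite sequence of steps to components. Positions of type $X$ are *leaves*.

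Two elements are equal unless some path leads to different sum tags or different leaf values. A component can be replaced by any other element of its type, so the cardinalities of the types do not increase along a path.

A path from a pair $(a,u)\in A^M\times A^\circ$ moves in both elements. At an arrow it applies them to related arguments, and at $\tau B$ it passes to $(\sigma a,u)$. It *fails* if it reaches different tags, an undefined $\sigma a$, or a pair of leaf values outside $S$.

**Lemma 3 (Paths).** *We have $a\sim_\sigma^S u$ if and only if no path from $(a,u)$ fails.*

*Proof.* By induction on the type, treating free recursion variables like $X$. Only the recursive types need an argument. By the induction hypothesis, the pairs without a failing path form a fixed point $G$ of the defining operator. Every fixed point is contained in $G$, by induction on the length of a path. This settles $\nu$. For $\mu$, well-founded induction on $u$ shows that $G$ is contained in the least fixed point. ∎

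Unfolding a recursive type creates no new arrow domains. When proving a statement about $A$, we may therefore assume it for all domains met along paths in $A$. We call this *induction on domains*. For example, it shows that $\sim^\Delta$ is equality when $M=\mathrm{Id}$.

## 4. Monads Without a Transformer

### 4.1 Counting Lemmas

Call $M$ *affine* if it is consistent, has a rank, and satisfies $M\emptyset=\emptyset$ and $|M1|=1$. In this subsection $M$ is affine, $\sigma$ is a selector, and $X$ denotes the same set $U$ in both interpretations.

**Lemma 4 (Trivial types).** *The set $A^M$ is empty exactly when $A^\circ$ is, and is a singleton exactly when $A^\circ$ is. If they are singletons and $|U|\neq1$, their elements are related for every $S$.*

*Proof.* Classify sets as having $0$, $1$, or at least $2$ elements. We show by induction that the class of $A^M$ depends only on the classes of its free variables, and not on $M$. This is clear for sums, products and arrows, and $M$ preserves classes.

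For recursive types, let $H$ be the functor concerned. The set $\nu H$ is empty, or a singleton, exactly when $H1$ is. The set $\mu H$ is empty exactly when $H\emptyset$ is.

Finally, $\mu H$ is a singleton exactly when $H\emptyset\ne\emptyset$ and $|H1|=1$. Necessity follows from $H(\mu H)\cong\mu H$. For sufficiency, every $H$-algebra $V$ is nonempty. For $v:1\to V$, the map $Hv$ picks out the image of $H\emptyset$ in $HV$, whatever $v$ is. So exactly one $v$ is an algebra morphism, and $1$ is initial.

For the last claim, a path from a singleton type meets only singleton types. It never reaches $X$. At a sum, the same summand is the only nonempty one on both sides. At $\tau B$, the element is $\eta b$, so the selector is defined. No path fails. ∎

**Lemma 5 (Small types).** *Suppose $U$ is infinite and $|A^\circ|\le|U|$. Then the paths from $(a,u)$ that avoid singleton types are the same for every $S$. If $u$ has no leaves, the truth of $a\sim^S_\sigma u$ does not depend on $S$.*

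*Proof.* We use induction on domains. Let $D\to B$ occur on such a path. Then $|B^\circ|\ge2$, so $2^{|D^\circ|}\le|U|$ and hence $|D^\circ|<|U|$. No element of $D^\circ$ has a leaf, since varying that leaf would give $|U|$ elements. By induction, the relation at $D$ is independent of $S$. This proves the first claim.

By Lemma 4, a failing path avoids singleton types. If $u$ has no leaves, the path does not end at $X$, so it fails for every $S$. ∎

From now on, let $F$ be a transformer for $T$, and identify $T$ with $F^\circ$. Suppose that $U$ is infinite and $|TU|\le|U|$. Such a set exists whenever $T$ has a rank: take the powerset of a sufficiently large set.

**Lemma 6 (Leaves).** *For $f:U\to U$, the tree $Tf(u)$ is $u$ with $f$ applied at every leaf. In particular, $\mathsf{abort}\in TU$ has no leaves.*

*Proof.* Take $M=\mathrm{Id}$, and let $S$ be the graph of $f$. Since $u\sim^\Delta u$, abstraction gives

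$$u=(u\gg=\mathsf{ret})\ \sim^S\ (u\gg=\mathsf{ret}\circ f)=Tf(u).$$

By Lemma 5, the paths that avoid singleton types are those for $\Delta$, which use equal arguments on both sides. This gives the first claim. For the second, $\mathsf{abort}$ is fixed by $Tf$ even when $f$ has no fixed point. ∎

### 4.2 A Test Monad

Let $M$ be the monad of two binary operations $\oplus_1,\oplus_2$, subject only to $t\oplus_it=t$. Orienting these equations from left to right gives a terminating, confluent rewrite system. So $MU$ consists of the binary trees in which no node has two equal subtrees, and $M$ is affine. On these reduced trees, define:

- for $i=1,2$, $\sigma_i(t)$ is the leftmost variable, provided that every node on the way to it is $\oplus_i$;
- $\sigma_3(t)$ is the rightmost variable.

Reduction preserves the two extreme variables, and it can only delete nodes from the leftmost branch. Hence all three maps are selectors. We write $\sim_i$ for $\sim_{\sigma_i}$. Note that

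$$\text{if }\sigma_1t\text{ and }\sigma_2t\text{ are both defined, then }t=\eta v\text{ for some }v.\tag{1}$$

Suppose $T$ has an operation $c$ with a zero $z$. Fix $x\ne y$ in $U$, and let $e=\mathsf{ret}\,x\cdot\mathsf{ret}\,y\in TU$. Suppose we are given $\hat e\in F^MU$ and $\hat z\in F^M\emptyset$. In $F^M$, define

$$g_i(w)=\mathsf{lift}(\mathsf{false}\oplus_i\mathsf{true})\gg=\lambda p.\ \mathsf{if}\ p\ \mathsf{then}\ \mathsf{ret}\,w\ \mathsf{else}\ \widehat{\mathsf{abort}},$$

where $\widehat{\mathsf{abort}}$ is $\hat z$ bound to the empty function. Put

$$L=\hat e\gg=K,\qquad Kx=g_1(x),\quad Ky=g_2(y),\quad Kw=\mathsf{ret}\,w\ \text{ otherwise.}$$

Apply abstraction to $g_i$ with $\sigma_3$, relating only $\mathsf{true}$ to $\mathsf{true}$ on the Booleans. For every $S$, this gives

$$w\mathrel Sw'\ \Longrightarrow\ Kw\sim_3^S\mathsf{ret}\,w'.\tag{2}$$

**Lemma 7 (Collapse).** *If $\hat e\sim_i^\Delta e$ and $\hat z\sim_i^\Delta z$ for both $i=1,2$, then $L\sim_i^\Delta\mathsf{abort}$ for both $i=1,2$.*

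*Proof.* Let $K_1$ agree with $K$ at $x$, and let $K_2$ agree with $K$ at $y$. Let each be $\mathsf{ret}$ elsewhere. The monad laws of $F^M$ show that both Kleisli composites of $K_1$ and $K_2$ equal $K$. Hence

$$L=(\hat e\gg=K_1)\gg=K_2=(\hat e\gg=K_2)\gg=K_1.$$

The selector $\sigma_1$ sends $\mathsf{false}\oplus_1\mathsf{true}$ to $\mathsf{false}$. Abstraction therefore gives $g_1(x)\sim_1^\Delta\mathsf{abort}$, and then

$$\hat e\gg=K_1\ \sim_1^\Delta\ \mathsf{abort}\cdot\mathsf{ret}\,y=\mathsf{abort}.$$

By Lemmas 5 and 6, the same holds with the *empty* relation in place of $\Delta$.

Now apply abstraction to $\mathsf{bind}$, with the empty relation on $X$ and $\Delta$ on $X'$. Any two continuations are related, vacuously. In particular $K_2$ is related to $\mathsf{ret}$, so

$$L=(\hat e\gg=K_1)\gg=K_2\ \sim_1^\Delta\ \mathsf{abort}\gg=\mathsf{ret}=\mathsf{abort}.$$

The case $i=2$ uses the other expression for $L$ and the other zero law. ∎

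### 4.3 No Operation with a Zero

An effect definition normally comes with actions and a way to run computations. In that case we obtain a contradiction at once.

**Theorem 8 (No testable zeros).** *Let $F$ be a transformer in DM⁺ for a monad with a rank that has an operation $c$ with a zero $z$. Then there are no closed terms*

$$\mathsf{choose}:F\,\mathsf{Bool},\qquad\mathsf{zero}:F\emptyset,\qquad\mathsf{test}:F\,\mathsf{Bool}\to\tau\,\mathsf{Bool}$$

*that denote, at the identity monad, $c$, $z$ and a function separating $c$ from $\mathsf{abort}$.*

*Proof.* Let $\hat z$ be the value of $\mathsf{zero}$ at $M$. Let $\hat e$ be the value of $\mathsf{choose}$, with $\mathsf{true},\mathsf{false}$ renamed to $x,y$. By abstraction, they are related to $z$ and $e$ under all three selectors.

Rename back, along any map $U\to\mathsf{Bool}$ that sends $x,y$ to $\mathsf{true},\mathsf{false}$, and apply $\mathsf{test}$ to $L$. Call the result $t\in M\,\mathsf{Bool}$. By Lemma 7 and (1), $t=\eta(\mathsf{test}^\circ\mathsf{abort})$. By (2), $L\sim_3^\Delta e$, so $\sigma_3t=\mathsf{test}^\circ c$. The test does not separate them. ∎

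For our examples we can dispense with all three terms.

**Theorem 9 (Monads without a transformer).** *Suppose that, as a functor, $TX\cong\sum_sX^{n_s}$, where the $n_s$ are finite, no positive exponent occurs twice, and $0$ occurs at most three times. If $T$ has an operation with a zero, then $T$ has no transformer in DM⁺. In particular, `nd` and `few` have none.*

*Proof.* Suppose $F$ is a transformer for $T$. Since $T\mathbb N$ is countable, we can take $U=\mathbb N$.

*Step 1. If a path in some $u\in TU$ reaches a sum with two nonempty summands, then every arrow on that path has a singleton domain.*

Consider an element $v$ all of whose leaves are $0$. By Lemma 6 it corresponds to $(s,(0,\dots,0))$ for some $s$. Count the elements that are fixed by $T(\min(-,1))$ and sent to $v$ by $T(\lambda w.0)$. There are $2^{n_s}$ of them. By Lemma 6 they are the relabellings of the leaves of $v$ by $0$ and $1$. So $v$ has exactly $n_s$ leaves.

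Suppose the path passes an arrow $D\to B$ with argument $d_1$, and that $D^\circ$ has another element $d_2$. Changing the summand at the end of the path gives $b_1,b_2\in B^\circ$ that differ in a tag. Form $u_{ij}$ from $u$ by putting $b_i$ at $d_1$, putting $b_j$ at $d_2$, and setting every leaf to $0$.

These four elements are distinct. The elements $u_{12}$ and $u_{21}$ have equally many leaves, so by hypothesis they have none. Then $u_{11}$ and $u_{22}$ have none either. The exponent $0$ occurs four times, a contradiction.

*Step 2. Construction of $\hat e$ and $\hat z$.*

Let $r:M\to\mathrm{Id}$ take the leftmost variable. It is natural and total, and it extends $\sigma_1$ and $\sigma_2$. The action of a type on the pair $(\eta,r)$ gives maps

$$\mathsf{up}:A^\circ\to A^M,\qquad\mathsf{down}:A^M\to A^\circ.$$

At $X$ they are identities. At $\tau B$ they are $\eta\circ\mathsf{up}$ and $\mathsf{down}\circ r$. At arrows,

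$$\mathsf{up}(u)=\mathsf{up}\circ u\circ\mathsf{down},\qquad\mathsf{down}(a)=\mathsf{down}\circ a\circ\mathsf{up}.$$

Elsewhere they act componentwise, by recursion or corecursion where needed. For $i=1,2$, we claim that

$$\mathsf{up}(u)\sim_i^\Delta u,\qquad\text{and}\qquad a\sim_i^\Delta u\ \Longrightarrow\ \mathsf{down}(a)=u.$$

We use induction on domains. By the second statement for domains, every pair on a path from $(\mathsf{up}(u),u)$ has the form $(\mathsf{up}(v),v)$. So no such path fails. Next, suppose a path distinguishes $\mathsf{down}(a)$ from $u$. Replacing each argument $d$ by the related pair $(\mathsf{up}(d),d)$ turns it into a path from $(a,u)$ that fails, at its end if not before. This proves the claim.

Put $\hat e=\mathsf{up}(e)$ and $\hat z=\mathsf{up}(z)$. Lemma 7 gives $L\sim_1^\Delta\mathsf{abort}$ and $L\sim_2^\Delta\mathsf{abort}$.

*Step 3. We have $L\sim_3^\nabla e$.*

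Since $\sigma_3$ and $\nabla$ are total, a failing path from $(\hat e,e)$ must end at different tags. By Lemma 4, both summands are nonempty at $\mathrm{Id}$. By Step 1, every domain on the path is a singleton. Every pair on the path then has the form $(\mathsf{up}(v),v)$, so the tags agree after all. Hence $\hat e\sim_3^\nabla e$, and (2) gives $L\sim_3^\nabla e$.

*Step 4. The contradiction.*

We have $e\ne\mathsf{abort}$, and $\mathsf{abort}$ has no leaves. So some path leads to different tags in $e$ and $\mathsf{abort}$. By Step 1, its arrows have singleton domains.

Follow this path in $L$, maintaining the three relations from Steps 2 and 3. At an arrow, the unique arguments are related in all three ways, by Lemma 4. At a type $\tau B$, both $\sigma_1$ and $\sigma_2$ are defined, so by (1) all three selectors choose the same component. We arrive at a single component of $L$ whose tag equals both that of $e$ and that of $\mathsf{abort}$. This is impossible. ∎

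The proof uses the monad laws of $F$ at only two monads, $\mathrm{Id}$ and the finitary monad $M$.

## 5. The First-Order Transformers

A transformer is *first-order* if its type has the form

$$FX=\prod_{s\in Q}\tau(A_sX),\qquad A_sX=\sum_{f\in I_s}X^{P_f},$$

for sets $Q$, $I_s$ and $P_f$. We call $f$ a *shape* and $P_f$ its *arity*. Apart from continuations, all the examples of Ahman et al. have this form.

Let $\mathcal C$ be a small category with set of objects $Q$, and let $E$ be a presheaf on it. Write $f;g$ for composition in diagrammatic order. For $f:s\to t$ and $\varepsilon\in Et$, write $f;\varepsilon\in Es$ for the action. The associated *update monad with exceptions* is

$$FX=\prod_{s}\tau\Big(\big(\textstyle\sum_{t}\mathcal C(s,t)\big)\times X+Es\Big).$$

Its unit returns $(\mathrm{id}_s,x)$, and $\mathsf{lift}\,m$ runs $m$ before doing so. Its bind first runs $a\,s$, and stops if the result is an exception. On a result $(f:s\to t,x)$ it runs $k\,x\,t$, then turns $(g,x')$ into $(f;g,x')$ and an exception $\varepsilon$ into $f;\varepsilon$.

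For empty $E$ these are the dependently typed update monads of Ahman and Uustalu (2014, 2016). State, reader and writer come from indiscrete, discrete and one-object categories.

**Theorem 10 (Classification).** *The return and bind of a first-order transformer in DM⁺ are those of an update monad with exceptions. Conversely, every update monad with exceptions is a first-order transformer.*

*Proof.* For the converse, the monad laws reduce directly to the category and presheaf laws. So let $F$ be a first-order transformer.

By abstraction, $\mathsf{ret}$ and $\mathsf{bind}$ are natural in their type parameters and commute with monad morphisms. Interpret $\tau$ as the free monad with an operation for each query $a\,s'$ and each query $k\,x\,s'$. Then $(a\gg=k)\,s$ is a well-founded decision tree $B_s$, and these trees determine bind at every monad. Similarly, $\mathsf{ret}\,x\,s$ has no effects and contains no value other than $x$. By naturality, it suffices to take $X$ and $X'$ infinite and larger than every arity.

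The root of $B_s$ is a query, by the right unit law. It is not a query $k\,x\,s'$, since the tree is invariant under permutations of $X$. The right unit law then shows that it is $a\,s$.

Add a free unary operation $\mathsf{tick}$, and let $u\,x\,s=\mathsf{tick}\gg\mathsf{ret}\,x\,s$. Erasing ticks turns $u$ into $\mathsf{ret}$. The unit laws therefore give two descriptions:

- $(u\,x\gg=k)\,s$ ticks at least once, queries $k\,x\,s$, possibly ticks again, and returns the answer;
- $(a\gg=u)\,s$ queries $a\,s$, possibly ticks, and returns the answer.

Let $l$ be a second generic continuation, and consider

$$(u\,x\gg=k)\gg=l\;=\;u\,x\gg=\lambda x'.\,(k\,x'\gg=l).$$

On the right, no tick lies between two queries. On the left, a tick precedes every query that the outer bind makes to its first argument. So $B_s$ queries its first argument only at the root. Next consider

$$(a\gg=u)\gg=l\;=\;a\gg=\lambda x.\,(u\,x\gg=l).$$

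On the left, no tick follows a query to $l$. On the right, a tick precedes every query to $l$. So each branch of $B_s$ queries the continuation at most once.

Now let the root receive the answer $(f,\bar x)$, with $\bar x$ injective. There are two cases.

*No further query is made.* The output is invariant under permutations of $X'$, so its arity is empty. By the right unit law, the output is $f$ and $P_f=\emptyset$.

*One query $k\,x\,t$ is made.* By invariance under permutations, $x$ occurs in $\bar x$, and the output contains only values from the answer to that query. With $k=\mathsf{ret}$, the output contains only $x$ and must equal $(f,\bar x)$. So $P_f$ is a singleton.

Regard a unary shape $f\in I_s$ as an arrow $s\to t$, for this $t$. Let $Es$ be the set of nullary shapes in $I_s$. Let $f;g$ be the shape of the output when $k\,x\,t$ answers with shape $g$. By naturality, these data do not depend on the values. Moreover $f;g$ is nullary if $g$ is, and a unary output carries the value supplied by $k$.

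Suppose $f$ and $g$ are unary. After these two answers, $a\gg=\lambda x.(k\,x\gg=l)$ queries $l$ at the target of $g$. So $(a\gg=k)\gg=l$ does too, which means that $f;g$ is unary with that target. Comparing outputs gives $(f;g);h=f;(g;h)$ for every shape $h$. Finally, the unit laws say that the shape of $\mathsf{ret}\,x\,s$ is an identity arrow at $s$ and acts trivially on $Es$. We have a category and a presheaf, with the stated return and bind. ∎

## 6. Adding Polymorphism

We now work in $F_\omega$ with finite sums and products, reading equations in a relationally parametric model (Atkey 2012). Write $M\Rightarrow M'$ for $\forall A.\,MA\to M'A$.

A transformer for $T$ consists of a constructor $F:(*\to*)\to*\to*$ and closed terms $\mathsf{ret}$, $\mathsf{bind}$ and $\mathsf{lift}$. These terms are polymorphic in $M$ and take its return and bind as arguments. For every monad $M$, we require that $FM$ is a monad and $\mathsf{lift}$ is a monad morphism. We also require closed terms $\mathsf{in}:T\Rightarrow F\,\mathrm{Id}$ and $\mathsf{out}:F\,\mathrm{Id}\Rightarrow T$ that are inverse monad morphisms.

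A functorial transformer has one more closed term, polymorphic in both monads:

$$\mathsf{hoist}:(M\Rightarrow M')\to(FM\Rightarrow FM').$$

We use only that it preserves identities and sends monad morphisms to monad morphisms. Its type lets us apply it to other polymorphic functions, but we assume no laws about those applications.

The abstraction theorem holds here too, with $M$ interpreted by any map from relations to relations.

### 6.1 Transformers Without Functoriality

The following construction is folklore, and we recall it as the "composed codensity monad" of Winitzki. It shows that Theorem 9 cannot be extended to $F_\omega$.

**Proposition 11.** *Every monad $T$ definable in $F_\omega$ has a transformer there.*

*Proof.* Let $\mu$ be the multiplication of $T$, and put

$$FMX=\forall R.\,(X\to MR)\to M(TR),$$

$$\mathsf{ret}\,x\,k=M\eta\,(k\,x),\qquad(a\gg=f)\,k=M\mu\,\big(a\,(\lambda x.\,f\,x\,k)\big),\qquad\mathsf{lift}\,m\,k=M\eta\,(m\gg=k).$$

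By parametricity, elements of $FMX$ are natural in $R$. The left unit law and the laws for $\mathsf{lift}$ follow from $\mu\circ\eta_T=\mathrm{id}$ and the laws of $M$. The right unit law follows from naturality and $\mu\circ T\eta=\mathrm{id}$.

The two sides of associativity are obtained from $a\,(\lambda x.\,f\,x\,(\lambda y.\,g\,y\,k))$ by applying $M(\mu\circ\mu_T)$ and, using naturality, $M(\mu\circ T\mu)$. So they agree. The Yoneda isomorphism $a\mapsto a\,\mathrm{id}$ identifies $F\,\mathrm{Id}$ with $T$ and preserves return and bind. ∎

Such a transformer need not preserve the equations of $T$. A functorial one does, because $\mathsf{base}=\mathsf{hoist}\,\eta\circ\mathsf{in}$ is a monad morphism $T\Rightarrow FM$. For `nd` this is incompatible with running computations, by a variant of the argument that parallel-or is undefinable (Plotkin 1977; Sieber 1992).

**Proposition 12.** *No functorial transformer for `nd` in $F_\omega$ has a closed term $\mathsf{test}:FM\emptyset\to M\,\mathsf{Bool}$, polymorphic in the monad $M$, that at $\mathrm{Id}$ sends $\mathsf{fail}$ to $\mathsf{true}$ and $\mathsf{abort}$ to $\mathsf{false}$.*

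*Proof.* Transport the operations of `nd` along $\mathsf{base}$, and put

$$G\,m=\mathsf{lift}\,m\gg=\lambda p.\ \mathsf{if}\ p\ \mathsf{then}\ \mathsf{fail}\ \mathsf{else}\ \mathsf{abort},\qquad\Psi(m,m')=\mathsf{test}(G\,m\cdot G\,m').$$

By parametricity, $\Psi(\eta p,\eta p')=\eta(p\wedge p')$. By the zero laws, $\Psi(m,m')=\eta\,\mathsf{false}$ whenever either argument is $\eta\,\mathsf{false}$.

Take $MA=A+\{\varepsilon_1,\varepsilon_2\}$ and $v=\Psi(\varepsilon_1,\varepsilon_2)$. Enlarging the usual relation lifting of $M$, so that chosen exceptions on the left are related to everything, gives a monad relation.

Choosing $\varepsilon_2$ relates $v$ to $\Psi(\varepsilon_1,\eta\,\mathsf{false})$, so $v\in\{\varepsilon_2,\eta\,\mathsf{false}\}$. Symmetrically, $v\in\{\varepsilon_1,\eta\,\mathsf{false}\}$. Hence $v=\eta\,\mathsf{false}$. But choosing both exceptions relates $v$ to $\Psi(\eta\,\mathsf{true},\eta\,\mathsf{true})=\eta\,\mathsf{true}$, a contradiction. ∎

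### 6.2 The Continuation Monad

For $\mathsf{Cont}_RX=(X\to R)\to R$ we need no test and no assumption of nondegeneracy.

**Theorem 13 (No functorial continuation transformer).** *In $F_\omega$, the monad $\mathsf{Cont}_R$ has no functorial transformer polymorphic in $R$.*

*Proof.* Suppose it has one. Given a monad $M$ and arguments

$$r:M\Rightarrow\mathrm{Id},\quad n:M\,\mathsf{Bool},\quad m:M1,\quad f:R\to R,\quad a,b:R,$$

define

$$t=\mathsf{lift}\,n\gg=\lambda p.\ \mathsf{if}\ p\ \mathsf{then}\ \big(\mathsf{base}(\lambda k.\,f(k\,()))\gg\mathsf{lift}\,m\gg\mathsf{ret}\,a\big)\ \mathsf{else}\ \mathsf{ret}\,b,$$

$$\Phi(n,m,f)=\mathsf{out}(\mathsf{hoist}\,r\,t)\ \mathrm{id}.$$

Abstracted over all its parameters, $\Phi$ is a closed term. When $M=\mathrm{Id}$ and $r=\mathrm{id}$, its value is $\mathsf{if}\ n\ \mathsf{then}\ f\,a\ \mathsf{else}\ b$.

Let $MA=A\times A\times\mathsf{Bool}$ be the product of the identity monad and a writer monad:

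$$\eta\,x=(x,x,\mathsf{false}),\qquad(x,y,q)\gg=k=\big((k\,x)_1,\ (k\,y)_2,\ q\vee(k\,y)_3\big).$$

Let $r(x,y,q)=\mathsf{if}\ q\ \mathsf{then}\ y\ \mathsf{else}\ x$. Define two relations between $M$ and $\mathrm{Id}$:

- $\rho_0S$ relates $(x,y,q)$ to $v$ if $q=\mathsf{false}$, $x\mathrel Sv$, and $y$ is in the domain of $S$;
- $\rho_1S$ relates $(x,y,q)$ to $v$ if $y\mathrel Sv$, and either $q=\mathsf{true}$ or $x=y$.

Both relate $r$ to the identity, and both are preserved by return. We check bind, for related continuations $k$ and $k'$.

For $\rho_0$, the first component of $k\,x$ is related to $k'v$. Since $y$ is in the domain of $S$, the triple $k\,y$ has a false flag and its second component is in the required domain.

For $\rho_1$, the second component of $k\,y$ is related to $k'v$. If the resulting flag is false, then $x=y$ and the first two components of $k\,y$ agree, as required.

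Now take $R=\mathsf{Bool}$, $a=\mathsf{true}$, $b=\mathsf{false}$, and

$$n=(\mathsf{false},\mathsf{true},\mathsf{false}),\qquad m=((),(),\mathsf{true}).$$

First let $f=\lambda w.\,\mathsf{true}$, and write $d=\lambda k.\,\mathsf{true}$. In $\mathsf{Cont}_R$ we have $d\gg\mathsf{ret}\,\mathsf{true}=d\gg\mathsf{ret}\,\mathsf{false}$. Apply $\mathsf{base}$ and bind both sides to a conditional. This shows that $\mathsf{base}\,d\gg w$ does not depend on $w$. So we may replace $m$ by $\eta()$. Since $\rho_0$ relates $n$ to $\mathsf{false}$, abstraction gives

$$\Phi(n,m,\lambda w.\,\mathsf{true})=\Phi(n,\eta(),\lambda w.\,\mathsf{true})=\mathsf{false}.$$

Next let $f=\mathrm{id}$, so that the call of $\mathsf{base}$ is $\mathsf{ret}()$. Since $\mathsf{lift}$ is a monad morphism, we may merge $n$ and $m$ into

$$n'=n\gg=\lambda p.\ \mathsf{if}\ p\ \mathsf{then}\ m\gg\eta\,\mathsf{true}\ \mathsf{else}\ \eta\,\mathsf{false}\ =\ (\mathsf{false},\mathsf{true},\mathsf{true}).$$

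Since $\rho_1$ relates $n'$ to $\mathsf{true}$, abstraction gives

$$\Phi(n,m,\mathrm{id})=\Phi(n',\eta(),\mathrm{id})=\mathsf{true}.$$

Finally, keep $M,r,n,m$ fixed and apply abstraction in $R$, with the order $\mathsf{false}\le\mathsf{true}$. This relation relates $\mathrm{id}$ to $\lambda w.\,\mathsf{true}$. So $\Phi(n,m,\mathrm{id})\le\Phi(n,m,\lambda w.\,\mathsf{true})$, that is, $\mathsf{true}\le\mathsf{false}$. ∎

## 7. Transformers Without Syntax

We now allow any endofunctor $F$ on the category of all monads on sets, with a natural family of monad morphisms $\mathsf{lift}:M\to FM$. Call it *faithful* if every lift is injective.

We use a standard fact twice. Let $\mathcal K$ be a class of algebras such that, for each set $X$, the $X$-generated subalgebras of its members fall into a set of isomorphism classes. Then the class of subalgebras of products of members of $\mathcal K$ has free algebras. To obtain one, take the product over a representative set of valuations of $X$, and then the subalgebra generated by $X$. We call the resulting monad *the monad of $\mathcal K$*.

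### 7.1 Monads with a Rank

**Theorem 14 (Existence).** *Every consistent monad $T$ with a rank has a faithful functorial transformer on the category of all monads on sets.*

*Proof.* Let the infinite cardinal $\lambda$ bound the arities of $T$, and let $|I|=|T\lambda|\ge\lambda$. The $T$-algebra $C=(T\lambda)^I$ has size $2^{|I|}$. Any two distinct elements of any $TX$ are separated by a valuation in $T\lambda$, and hence by one in $C$.

Let $A$ be a set with two chosen elements $0\ne1$. Call a $T$-algebra structure on $A^I$ *conservative* if $B^I$ is a subalgebra whenever $\{0,1\}\subseteq B\subseteq A$. We first show that there is a conservative structure containing a copy of $C$.

Let $Z\subseteq C^A$ consist of the functions $f$ with $f(a)=f(0)$ for all but at most $|I|$ arguments $a$. The bound on arities makes $Z$ a subalgebra. It contains $C$ as the constant functions. For $f\in Z$ and $g\in A^I$, define

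$$\operatorname{supp}f=\{a\notin\{0,1\}:f(a)\ne f(0)\},\qquad\operatorname{supp}g=g(I)\setminus\{0,1\}.$$

On either side, the supports are the subsets of $A\setminus\{0,1\}$ of size at most $|I|$, and each is the support of exactly $2^{|I|}$ elements. Choose a bijection $Z\cong A^I$ that preserves supports, and transport the algebra structure. The support of the result of an operation is contained in the union of the supports of its arguments. So the structure is conservative.

Given a monad $M$, let $\mathcal K(M)$ consist of the sets $A^I$, where $A$ is an $M$-algebra with chosen $0\ne1$, equipped with the pointwise $M$-structure and *any* conservative $T$-structure.

Consider a map $X\to A^I$. Let $B$ be the $M$-subalgebra of $A$ generated by $0$, $1$ and all the values of the functions in its image. The map lands in $B^I$, which is closed under both structures, and $|B|\le|M(2+X\times I)|$. So $\mathcal K(M)$ has a monad. Call it $FM$.

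Forgetting either structure gives monad morphisms $M\to FM$ and $T\to FM$. A monad morphism $M\to M'$ turns members of $\mathcal K(M')$ into members of $\mathcal K(M)$ by restriction. It therefore induces $FM\to FM'$, functorially and compatibly with the lifts.

Distinct elements of $MX$ are separated in $(MX)^I$ by the diagonal valuation, so $\mathsf{lift}$ is injective. The morphism $T\to F\,\mathrm{Id}$ is surjective by construction. It is injective because some member of $\mathcal K(\mathrm{Id})$ contains $C$. ∎

The theorem covers `nd`, finite nondeterminism, discrete probability and input-output. In particular, the obstruction in Theorem 9 is one of definability. The construction supplies no refinement order, however, so it does not by itself give a usable WP calculus.

### 7.2 The Rank Hypothesis

The hypothesis of the next theorem is consistent with ZFC, if ZFC is consistent (Easton 1970). With classical truth values, $\mathsf{Cont}_2$ is the monad of pure WPs.

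**Theorem 15.** *Suppose $2^\lambda=2^{\lambda^+}$ for a proper class $\Lambda$ of infinite cardinals. Then $\mathsf{Cont}_2$ has no faithful functorial transformer on the category of all monads on sets.*

*Proof.* Thin $\Lambda$ so that $\lambda^-=\sup(\Lambda\cap\lambda)$ is less than $\lambda$ for every $\lambda\in\Lambda$. Let $\lambda_0=\min\Lambda$. For each ordinal $\alpha\ge\lambda_0$, put

$$\nu(\alpha)=\sup\{\lambda^+:\lambda\in\Lambda,\ \lambda\le\alpha\}.$$

A *table algebra* is given by a set $A$, an ordinal $\kappa$, and maps $a\mapsto a[\alpha]$ for $\alpha<\kappa$. Its operations are $o_\alpha$, of arity $1+\nu(\alpha)$, for all $\alpha\ge\lambda_0$:

$$o_\alpha(a,\bar b)=\begin{cases}a[\alpha]&\text{if }\alpha<\kappa\text{ and }\bar b\text{ is injective,}\\ a&\text{otherwise.}\end{cases}$$

Take a subset of size at most $\lambda\in\Lambda$, and close it under the maps $a\mapsto a[\alpha]$ with $\alpha<\lambda$. The result has size at most $\lambda$. It is a subalgebra, since for $\alpha\ge\lambda$ it contains no injective tuple of length $\nu(\alpha)$. It is itself a table algebra, with ordinal at most $\lambda$. So the class of table algebras has a monad $M$.

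Suppose $F$ is a faithful functorial transformer for $\mathsf{Cont}_2$. Choose $\kappa\in\Lambda$ above both $\lambda_0$ and $|FM\lambda_0|$. Take a set $A$ of size $2^\kappa$ and a bijection $\mathsf{tab}:A^\kappa\to A$. Its inverse makes $A$ a table algebra. This gives a monad morphism from $M$ to $N=\mathsf{Cont}_A$, the monad of all operations on $A$.

Let $V=FN\emptyset$. By faithfulness, $V$ contains $N\emptyset=A$. It is an $FM$-algebra, and hence a $\mathsf{Cont}_2$-algebra. By naturality of $\mathsf{lift}$, its $M$-structure is the restriction of its $N$-structure.

For $\lambda\in\Lambda$, the free $\mathsf{Cont}_2$-algebras on $\lambda$ and on $\lambda^+$ generators are isomorphic. Indeed, they are powers of the algebra $2$, with exponents $2^\lambda$ and $2^{\lambda^+}$. So any $\lambda^+$ elements of $V$ lie in a $\mathsf{Cont}_2$-subalgebra generated by $\lambda$ elements.

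We can therefore choose $(s_\alpha)_{\alpha<\kappa}$ in $V$ such that, for each $\lambda\in\Lambda$ with $\lambda\le\kappa$, the terms with $\lambda^-\le\alpha<\lambda$ generate $\lambda^+$ distinct elements of $A$. Let $t=\mathsf{tab}(\bar s)$, computed in the $N$-algebra $V$. For distinct constants $\bar b$ from $A$ and $\lambda_0\le\alpha<\kappa$, the equation

$$o_\alpha(\mathsf{tab}(\bar x),\bar b)=x_\alpha$$

holds in $N$, and so in $V$.

Let $W$ be the $FM$-subalgebra generated by $t$ and the $s_\alpha$ with $\alpha<\lambda_0$. Suppose $\lambda_0\le\alpha<\kappa$ and $W$ contains every $s_\beta$ with $\beta<\alpha$. Then $W$ contains $\nu(\alpha)$ distinct elements of $A$, so by the equation it contains $s_\alpha$. By induction, $W$ contains the whole sequence, and hence has at least $\kappa^+$ elements. But $W$ is a quotient of $FM\lambda_0$, which has fewer than $\kappa$. ∎

## 8. Related Work

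**Dijkstra monads.** The language DM is due to Ahman et al. (2017). Maillard et al. (2019) recast it in terms of transformers, and handle further effects through user-supplied morphisms into specification monads. Theorem 9 shows that the extensions in DM⁺ could not have replaced this second mechanism. Pribisova et al. (2026) continue this line of work with strongest postconditions and arrow transformers.

**Monad transformers.** Jaskelioff (2009) and Jaskelioff and Moggi (2010) distinguish classes of transformers, and the standard continuation transformer falls outside their functorial class. Theorem 13 excludes every alternative that is polymorphic in the answer type. Piróg (2016) studies the lawful list transformer. Jiang et al. (2025) derive transformers from all relative monads in a call-by-push-value calculus, where the difficulty moves to defining the relative monad.

**Combining monads.** Zwart and Marsden (2022) prove that many distributive laws do not exist. Such results concern a fixed composite of two monads. Ours quantify over the type of the transformer as well as its operations.

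Sums and tensors give transformers on monads with a rank (Lüth and Ghani 2002; Hyland et al. 2006). Hyland et al. (2007) show that continuations can be tensored with any monad that has a rank. In general, though, both constructions can fail to exist (Adámek et al. 2012; Bowler et al. 2013). Theorem 14 starts from Kelly's (1980) description of sums by sets carrying two algebra structures. The new ingredient is the restriction to conservative structures, which keeps the free algebras small.

**Parametricity.** Relations between monads have been used to obtain free theorems (Voigtländer 2009) and to represent parametric functionals by decision trees (Hofmann et al. 2010). We use both ideas. The additional step in Lemma 7 is to show that a computation which has lost its values is related to $\mathsf{abort}$ under the empty relation, so that any continuation may follow it.

## 9. Taking Stock, Looking Ahead

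At first order, deriving Dijkstra monads from DM⁺ definitions covers exactly updates and exceptions. Recursive types add further effects, but choice with abort remains out of reach, although its WP semantics takes one line to write by hand.

Several questions remain. We have not classified the transformers of DM⁺ with nested occurrences of $\tau$. Theorem 9 does not cover refinement or quotient types that mention the operations of $\tau$. We do not know whether Theorem 13 holds for a fixed answer type, or whether the test can be dropped from Proposition 12. On sets, we do not know whether the rank hypothesis can consistently be removed from Theorem 14, or whether that theorem has a version for ordered monads.

## References

J. Adámek, N. Bowler, P. B. Levy, and S. Milius. Coproducts of monads on Set. LICS, 2012.

D. Ahman, C. Hriţcu, K. Maillard, G. Martínez, G. Plotkin, J. Protzenko, A. Rastogi, and N. Swamy. Dijkstra monads for free. POPL, 2017.

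D. Ahman and T. Uustalu. Update monads: cointerpreting directed containers. TYPES 2013 post-proceedings, 2014.

D. Ahman and T. Uustalu. Directed containers as categories. MSFP, 2016.

R. Atkey. Relational parametricity for higher kinds. CSL, 2012.

N. Bowler, S. Goncharov, P. B. Levy, and L. Schröder. Exploring the boundaries of monad tensorability on Set. LMCS, 2013.

E. W. Dijkstra. Guarded commands, nondeterminacy and formal derivation of programs. CACM, 1975.

W. B. Easton. Powers of regular cardinals. Annals of Mathematical Logic, 1970.

M. Hofmann, A. Karbyshev, and H. Seidl. What is a pure functional? ICALP, 2010.

M. Hyland, P. B. Levy, G. Plotkin, and J. Power. Combining algebraic effects with continuations. TCS, 2007.

M. Hyland, G. Plotkin, and J. Power. Combining effects: sum and tensor. TCS, 2006.

M. Jaskelioff. Modular monad transformers. ESOP, 2009.

M. Jaskelioff and E. Moggi. Monad transformers as monoid transformers. TCS, 2010.

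Y. Jiang, R. Xue, and M. S. New. Notions of stack-manipulating computation and relative monads. arXiv:2502.15031, 2025.

G. M. Kelly. A unified treatment of transfinite constructions for free algebras, free monoids, colimits, associated sheaves, and so on. Bulletin of the Australian Mathematical Society, 1980.

S. Liang, P. Hudak, and M. Jones. Monad transformers and modular interpreters. POPL, 1995.

C. Lüth and N. Ghani. Composing monads using coproducts. ICFP, 2002.

K. Maillard, D. Ahman, R. Atkey, G. Martínez, C. Hriţcu, E. Rivas, and É. Tanter. Dijkstra monads for all. ICFP, 2019.

E. Moggi. An abstract view of programming languages. Technical report, University of Edinburgh, 1990.

M. Piróg. Eilenberg–Moore monoids and backtracking monad transformers. MSFP, 2016.

G. Plotkin. LCF considered as a programming language. TCS, 1977.

A. Pribisova, Y. Li, C.-C. Andrici, C. Hriţcu, K. Maillard, and E. Rivas. A taxonomy of predicate transformer monads for specifying monadic programs. arXiv:2610.23604, 2026.

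J. C. Reynolds. Types, abstraction and parametric polymorphism. IFIP Congress, 1983.

K. Sieber. Reasoning about sequential functions via logical relations. In *Applications of Categories in Computer Science*, 1992.

J. Voigtländer. Free theorems involving type constructor classes. ICFP, 2009.

S. Winitzki. *The Science of Functional Programming*. Book draft.

M. Zwart and D. Marsden. No-go theorems for distributive laws. LMCS, 2022.
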